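\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[a4paper,margin=0.8in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Nh}{N_{\mathrm{flow}}}
\newcommand{\Ns}{N_{\mathrm{sign}}}
\newcommand{\eps}{\varepsilon}
\let\hat\widehat

\title{\bf Sharp Limits of Sparse Learning via Diffusion\\ under Gaussian Free Field Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
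Ghosh and Mukherjee introduced a heat flow penalty for regression with latent groups. When the covariates form a Gaussian Free Field, their sample complexity bound is linear in the dimension $p$, and they left open whether this is unavoidable. We determine the worst-case sample complexity, up to absolute constants, over simple graphs whose groups are connected components of size $T$. For signals with $q\ge p/T^3$ active coordinates, the heat flow estimator needs $\min\{p,\sqrt{pqT}\}$ samples. The lower bound holds even if an oracle chooses the diffusion time, the penalty level and the graph on which the diffusion runs. More generally, every convex penalty that ignores the signs of the coefficients needs $p^{2/3}q^{1/3}$ samples, even if it is designed after seeing the graph and the design matrix. This bound is attained on every graph by a degree-weighted heat flow penalty. In particular, $p^{2/3}q^{1/3}$ is the exact worst-case order for ordinary sparsity on connected graphs, with no logarithmic factor. For group-sparse signals the information-theoretic order is $q$, so both obstructions come from the form of the penalty.
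\end{abstract}

\section{Introduction}

\subsection{Background}
In many regression problems the explanatory variables fall into groups, of which only a few affect the response. The group lasso \citep{YL} exploits this when the groups are given. \citet{GM22,GM25} consider the case where one is given a network on the variables instead. They diffuse the squared coefficients along the network for a time $t$ and sum the square roots of the result. The resulting \emph{heat flow penalty} equals the lasso penalty at $t=0$ and tends to the group lasso penalty as $t\to\infty$.

\subsection{A question about free field designs}
The network may also govern the dependence among the covariates. The standard model for this is the \emph{Gaussian Free Field} (\emph{abbrv.}\ GFF), whose precision matrix is the graph Laplacian plus a mass term. For GFF designs on a few dense clusters, \citet[Section 6.4.1]{GM25} guarantee squared prediction error $O(\epsilon^2)$ when
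\begin{equation}\label{eq:GM}
 n/\log n\gtrsim \max\big\{\epsilon^{-2}\,\|\beta^*\|_0\,p,\ \|\beta^*\|_0\log p\big\}.
\end{equation}
They suggest that the factor $p$ is intrinsic to GFF designs, for the group lasso as well as for their method. They propose two directions for further work: more efficient methods, and lower bounds.

The product $\|\beta^*\|_0\,p$ cannot be necessary, since least squares needs only $O(p/\epsilon^2)$ samples. The substantive question is whether sparsity allows these methods to do better than least squares, and by how much.

\subsection{Our contributions}
We answer this question in the worst case over the network. Let the graph have $k$ connected components of size $T$, so that $p=kT$. Let the signal occupy $s$ of them and put $q=sT$. For $k\le sT^3$, the best prediction error that can be guaranteed has order $\sigma^2N/n$ once $n\gtrsim N$, where $N$ is as follows.
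\begin{center}
\begin{tabular}{lcc}
\toprule
Class of methods & $N$ & $s=1$, $k=T$\\
\midrule
Heat flow penalty at any time, lasso, group lasso & $\min\{p,\sqrt{pqT}\}$ & $p$\\
All convex penalties that ignore signs & $p^{2/3}q^{1/3}$ & $p^{5/6}$\\
All estimators & $q$ & $p^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}
The first two rows are our main results, and the third is a classical benchmark. In the first two rows the failure for $n\ll N$ is severe. Even without noise, the out-of-sample error is within a constant factor of that of the zero estimator.

The first row shows that linear dependence on $p$ does occur for the heat flow estimator, and that it occurs exactly when $k\lesssim q$. The second row limits every modification that remains a convex penalty depending only on the squared coefficients, whatever diffusion or weights it uses. The limit is reached by dividing each coefficient by the square root of its degree before diffusing. The same two-thirds law holds for ordinary sparsity on a connected graph.

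The lower bounds use one explicit family of networks. The upper bounds rest on a property of the GFF on an arbitrary connected simple graph (Lemma~\ref{lem:flat}): a correction of energy $O(p/\ell)$ makes the field $O(\ell/\sqrt{d_x})$ at all vertices $x$ simultaneously, where $d_x$ is the degree.

\section{The lasso and its relatives under correlated designs}

The closest earlier work is that of \citet{KKMR21}. They show that the lasso needs $\Omega(\sqrt p)$ samples when the covariates form a random walk, which is essentially the GFF on a path. They also give an $\Omega(p)$ bound for the lasso with nearly dependent covariates, and they construct precision matrices that defeat every preconditioned lasso. Like them, we prove failure by finding a dense vector that fits the data at a smaller penalty than the truth. Their stronger bounds use freely chosen matrix entries. We allow only Laplacians of simple graphs, with the mass fixed by the graph. Our class of penalties is also different from theirs, and we prove matching upper bounds.

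\citet{ZWJ} prove lower bounds for coordinate-separable penalties on a worst-case fixed design; the heat flow penalty is not separable. \citet{CM} exhibit constant-factor limitations of convex penalties on isotropic designs. \citet{Bellec} derives lower bounds for convex penalties from the competition between noise and bias, and the noisy case of our argument is in the same spirit.

On the positive side, \citet{KKMR24} show that the lasso can be repaired by rescaling the covariates, for instance by conditional standard deviations, and splitting off a low-rank part of the covariance. Our degree weights are a rescaling of this kind. Combining their spectral condition with the eigenvalue bounds of \citet{LO} gives $O(p^{3/4}q^{1/4}\log p)$ samples on connected graphs. To reach $p^{2/3}q^{1/3}$ we control the field vertex by vertex. Here we borrow Talagrand's method for small ball probabilities, which combines chaining with \v{S}id\'ak's inequality \citep[see][Chapter 7]{Ledoux}.

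\section{Free field designs and the heat flow penalty}

Let $\cG(k,T)$ be the set of simple graphs on $p=kT$ vertices with $k$ connected components $\cC_1,\dots,\cC_k$, called groups, each of size $T$. Write $L$ for the Laplacian, $D=\mathrm{diag}(d_x)$ for the degree matrix and $\lambda_g$ for the smallest non-zero eigenvalue of $L$. We choose the mass as in \citet{GM25} and set
\[
 \theta=\lambda_g,\qquad \Theta=L+\theta I,\qquad \Sigma=\Theta^{-1}.
\]
Put $\|v\|_\Sigma^2=v^\top\Sigma v$ and $\|v\|_\Theta^2=v^\top\Theta v$. We observe $X$ and $y=X\beta^*+\eps$. The $n$ rows of $X$ are i.i.d.\ $N(0,\Sigma)$, and $\eps\sim N(0,\sigma^2I_n)$ is independent of $X$.

Let $\cB(q)$ be the set of vectors that have at most $q$ non-zero entries and meet at most $\lceil q/T\rceil$ groups. For $q=sT$ these are the vectors with at most $s$ active groups. For $k=1$ they are the $q$-sparse vectors.

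Given a penalty $\Omega$ and a level $\lambda>0$, consider
\begin{equation}\label{eq:est}
 \hat\beta\in\arg\min_\beta\ \frac1{2n}\|y-X\beta\|_2^2+\lambda\Omega(\beta).
\end{equation}
When $\sigma=0$ we also allow $\lambda=0$, by which we mean minimising $\Omega$ subject to $X\beta=y$. We measure the larger of the in-sample and out-of-sample prediction errors,
\[
 \Err(\hat\beta)=\max\Big\{\tfrac1n\|X(\hat\beta-\beta^*)\|_2^2,\ \|\hat\beta-\beta^*\|_\Sigma^2\Big\}.
\]
For $n\ge16p$ the two errors agree up to constants, uniformly in $\hat\beta$ and with probability $1-2e^{-n/32}$. In that range our lower bounds apply to each separately.

The heat flow penalty is
\[
 \Lambda_t(\beta)=\sum_{x}\Big(\sum_z (e^{-tL})_{xz}\,\beta_z^2\Big)^{1/2},\qquad t\in[0,\infty].
\]
It is described as non-convex in \citet{GM25}. However, each summand is a weighted Euclidean seminorm, so $\Lambda_t$ is a norm of the type studied by \citet{JAB}. Since $e^{-tL}$ is doubly stochastic, Jensen's inequality and Cauchy--Schwarz give
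\begin{equation}\label{eq:sandwich}
 \|\beta\|_1\le\Lambda_t(\beta)\le\sqrt p\,\|\beta\|_2\le p\|\beta\|_\infty .
\end{equation}
If $t=0$, or if $S$ is a union of groups, then $e^{-tL}$ has no entries between $S$ and $S^c$. Hence
\begin{equation}\label{eq:decomp}
 \Lambda_t(\beta)=\Lambda_t(\beta_S)+\Lambda_t(\beta_{S^c}),\qquad \Lambda_t(\beta_S)\le\sqrt{|S|}\,\|\beta\|_2 .
\end{equation}

Our lower bounds cover two classes of convex functions $\Omega:\R^p\to[0,\infty)$.
\begin{itemize}
\item $\Omega$ is \emph{$\kappa$-balanced} if $\|\beta\|_1\le\Omega(\beta)\le\kappa p\|\beta\|_\infty$ for all $\beta$. By \eqref{eq:sandwich}, the heat flow penalty of any graph on the $p$ variables, at any time, is $1$-balanced. This includes the lasso and the group lasso for any partition.
\item $\Omega$ is \emph{sign-invariant} if it depends only on $(|\beta_x|)_x$ and vanishes exactly at $0$. Examples are the lasso, group lasso and heat flow penalties with arbitrary positive weights, overlapping group norms, sorted $\ell_1$ norms and the elastic net.
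\end{itemize}
A sign-invariant penalty is monotone: if $|w|\le|\beta|$ coordinatewise, then $\Omega(w)\le\Omega(\beta)$. This is because $w$ is a convex combination of sign changes of $\beta$.

\subsection{Intuition behind the exponents}
The following heuristic is not used in the proofs. Attach a clique of size $\ell$ to the rest of the graph by a path of length $\ell$. The field on the clique has a common fluctuation of variance about $\ell$, while differences inside the clique have variance about $1/\ell$. A constant coefficient vector on the clique therefore explains $\ell^3$ times as much variance as one with alternating signs. A sign-invariant penalty charges the two equally.

A graph on $p$ vertices has room for about $p/\ell$ such cliques. Their common fluctuations can imitate an alternating signal on $q$ vertices, at a lower penalty, as long as $n\ll\min\{p/\ell,\,q\ell^2\}$. Optimising over $\ell$ gives $p^{2/3}q^{1/3}$. Against a balanced penalty the signal can be moved to a clique of size about $T$. This changes $q\ell^2$ to $qT\ell$ and leads to $\sqrt{pqT}$.

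\section{Theoretical guarantees and their limits}

Throughout, $c$, $C$ and $T_0$ are positive absolute constants, except that they may depend on $\kappa$ where it appears. The values of $c$ and $C$ may change from line to line. We assume
\begin{equation}\label{eq:range}
 T\ge T_0,\qquad 4\le q\le p\le qT^3 .
\end{equation}
The last inequality is automatic for connected graphs. For $q=sT$ it holds whenever $T\ge p^{1/4}$. Set
\[
 \Nh=\min\{p,\sqrt{pqT}\},\qquad \Ns=p^{2/3}q^{1/3}.
\]
Under \eqref{eq:range} we have $q\le\Ns\le\Nh$.

We say that $\hat\beta$ \emph{fails at scale $N$} if both of the following hold:
\begin{enumerate}
\item[(i)] $\Err(\hat\beta)\ge c\,\sigma^2\min\{1,N/n\}$;
\item[(ii)] if $n\le cN$, then $\|\hat\beta-\beta^*\|_\Sigma^2\ge\|\beta^*\|_\Sigma^2/32$.
\end{enumerate}

\begin{theorem}[Lower bound for the heat flow penalty]\label{thm:flow}
There is a graph in $\cG(k,T)$ with the following property. Let $n\ge1$, $\rho>0$ and $0\le\sigma\le\rho$. There is $\beta^*\in\cB(q)$ with $\|\beta^*\|_\Sigma=\rho$ such that, with probability at least $0.95$, every solution of \eqref{eq:est} fails at scale $\Nh$, simultaneously for all $\lambda$ and all $\kappa$-balanced $\Omega$.
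\end{theorem}

Since the statement is simultaneous, it covers cross-validated diffusion times and graphs estimated from the data. The variances of the covariates in our example agree up to an absolute constant (Lemma~\ref{lem:graph}). The theorem therefore also applies after they are standardised to unit variance.

\begin{theorem}[Lower bound for all sign-invariant penalties]\label{thm:sign}
There is a graph in $\cG(k,T)$ with the following property. Let $n\ge1$, $\rho>0$ and $0\le\sigma\le\rho$. Let $X\mapsto\Omega_X$ be any measurable rule for choosing a sign-invariant penalty. There is a non-random $\beta^*\in\cB(q)$ with $\|\beta^*\|_\Sigma=\rho$ such that, with probability at least $0.85$, every solution of \eqref{eq:est} with $\Omega=\Omega_X$ fails at scale $\Ns$, simultaneously for all $\lambda$.
\end{theorem}

The rule may depend on the graph and on $n,q,\sigma,\rho$. Both lower bounds are attained.

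\begin{theorem}[Matching upper bounds]\label{thm:upper}
Take any graph in $\cG(k,T)$ and any $t\in[0,\infty]$. Let $\beta^*$ be supported in a set $S$ with $|S|\le q$. If $t>0$, assume that $S$ is a union of groups. Consider either of the choices
\begin{enumerate}
\item[(a)] $\Omega(\beta)=\Lambda_t(\beta)$, \ $N=\Nh$, \ $\lambda=32\sigma\sqrt{N/(nqT)}$;
\item[(b)] $\Omega(\beta)=\Lambda_t(D^{-1/2}\beta)$, \ $N=\Ns$, \ $\lambda=32\sigma\sqrt{N/(nq)}$.
\end{enumerate}
If $n\ge CN$, then with probability at least $1-3e^{-N/2}$ every solution of \eqref{eq:est} satisfies
\[
 \Err(\hat\beta)\le C\sigma^2N/n .
\]
\end{theorem}

No restricted eigenvalue condition or lower bound on the spectral gap is assumed. For $\sigma=0$ the conclusion is exact recovery. For group-sparse signals and $\epsilon\le c\sigma$, Theorems~\ref{thm:flow} and \ref{thm:upper}(a) replace \eqref{eq:GM} by $n\asymp\sigma^2\Nh/\epsilon^2$. This is sufficient on every graph and necessary on some, whatever the diffusion time.

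For comparison we record the benchmark. Its substance is classical: whitening each group \citep{ST} reduces the problem to isotropic group-sparse regression \citep{Lounici}.

\begin{proposition}[Information-theoretic benchmark]\label{prop:it}
Let $q=sT$ and take any graph in $\cG(k,T)$. Every estimator satisfies $\sup_{\beta^*\in\cB(q)}\E\|\hat\beta-\beta^*\|_\Sigma^2\ge\sigma^2q/n$. Conversely, for $\beta^*\in\cB(q)$ the conclusion of Theorem~\ref{thm:upper} holds with
\[
 \Omega(\beta)=\sum_j\|\beta_{\cC_j}\|_\Sigma,\qquad N=q,\qquad \lambda=8\sigma\sqrt{T/n}.
\]
\end{proposition}

This last penalty is convex. So the hypothesis of sign-invariance cannot be dropped from Theorem~\ref{thm:sign}.

\section{An extremal network geometry}\label{sec:graph}

Our networks are assembled from lollipops, the graphs that also maximise hitting times \citep{BW}. Fix an even integer $2\le\ell\le T/16$ and put $m=\lfloor T/(16\ell)\rfloor$. The graph $G_\ell$ consists of $k$ copies of the following component, built around a vertex $o$.
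\begin{itemize}
\item There are $2m$ \emph{arms}, arranged in $m$ pairs. An arm is a path $o,w_1,\dots,w_\ell$ together with $\ell$ further vertices, its \emph{tips}. The tips and $w_\ell$ form a clique.
\item There is one \emph{tail}, a path with $\lfloor T/4\rfloor$ edges starting at $o$.
\item The vertex $o$ and all remaining vertices form a clique, the \emph{core}. Its size is $R=T-4m\ell-\lfloor T/4\rfloor\ge T/2$.
\end{itemize}
Let $\nu=km$ be the total number of pairs of arms. In each pair, match every tip $x$ of the first arm with a tip $x'$ of the second, its \emph{mirror}. Let $Q$ be the set of tips of first arms. Then
\begin{equation}\label{eq:Q}
 p/32\le|Q|=\nu\ell\le p/16 .
\end{equation}

\paragraph{Blocks.} Call two adjacent vertices \emph{twins} if their other neighbours coincide. Split the tips of each first arm into pairs of twins. Each such pair, together with its mirror pair, is a \emph{quadruple}. Every group has $m\ell/2$ quadruples, which cover between $T/16$ and $T/8$ vertices.

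If $q\ge T$, a \emph{tip block} is the union of all quadruples in $\lfloor q/T\rfloor$ groups. If $q<T$, it is the union of $\min\{m\ell/2,\lfloor q/4\rfloor\}$ quadruples from one group. In both cases its size $h$ satisfies $q/32\le h\le q$. A maximal family $B_1,\dots,B_K$ of disjoint tip blocks covers at least half of the $2|Q|$ tips, so
\begin{equation}\label{eq:K}
 |Q|\le Kh\le p .
\end{equation}
A \emph{core block} is defined in the same way, starting from $m\ell/2$ disjoint quadruples of core vertices other than $o$ in each group, each split into two pairs of twins. It also has size $h$.

\paragraph{Signals.} The \emph{signal on a block} $S$ has entries $a$ and $-a$ on each of its pairs of twins and vanishes elsewhere. It belongs to $\cB(q)$. For twins $x,z$ of degree $d$ we have $L(e_x-e_z)=(d+1)(e_x-e_z)$. The signal is therefore an eigenvector of $L$, with eigenvalue $\mu=\ell+1$ for a tip block and $\mu=R$ for a core block. We choose $a>0$ so that
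\begin{equation}\label{eq:rho}
 \|\beta^*\|_\Sigma^2=\frac{a^2h}{\mu+\theta}=\rho^2 .
\end{equation}
Call $\beta$ \emph{faithful} if $|\beta_x|\ge a/2$ for at least $3h/4$ vertices $x\in S$. Since $L\preceq2D$, every graph satisfies
\begin{equation}\label{eq:diag}
 \Sigma\succeq(2D+\theta I)^{-1}.
\end{equation}
The vertices of $S$ have degree $\mu-1$. Hence, if $\beta$ is not faithful,
\begin{equation}\label{eq:unfaithful}
 \|\beta-\beta^*\|_\Sigma^2\ge\frac h4\cdot\frac{a^2}{4}\cdot\frac1{2\mu+\theta}\ge\frac{\rho^2}{32}.
\end{equation}

\section{Proofs}

We write $X_x$ for the column of $X$ indexed by $x$, and $Z$ for an $N(0,\Sigma)$ vector. Note that $Z$ is a standard Gaussian vector in the Euclidean space $(\R^p,\|\cdot\|_\Theta)$. Distance in this space is denoted by $\dist_\Theta$. We use four standard facts, in which $g$ is a standard Gaussian vector and $W$ is a standard Gaussian matrix with $n$ rows.
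\begin{enumerate}
\item[(F1)] If $f$ is $1$-Lipschitz, then $f(g)-\E f(g)\ge u$ has probability at most $e^{-u^2/2}$ for $u\ge0$ \citep{Ledoux}.
\item[(F2)] For centred jointly Gaussian $\xi_i$, $\P(|\xi_i|\le u_i\ \forall i)\ge\prod_i\P(|\xi_i|\le u_i)$ \citep{Sidak}.
\item[(F3)] For a closed subset $U$ of the unit sphere, $\min_{v\in U}\|Wv\|_2\ge\sqrt{n-1}-\E\max_{v\in U}\langle g,v\rangle-u$ with probability at least $1-e^{-u^2/2}$ \citep{Gordon88}.
\item[(F4)] For $B\succeq0$, $\E\|WB^{1/2}\|_{\mathrm{op}}\le\sqrt{n\|B\|_{\mathrm{op}}}+\sqrt{\mathrm{tr}B}$ \citep{Gordon85}.
\end{enumerate}

\subsection{Some auxiliary results}

The first three lemmas concern $G_\ell$ and give the lower bounds. The last two give the upper bounds. All five are proved in Section~\ref{sec:aux}.

\begin{lemma}\label{lem:graph}
On $G_\ell$, the variables $Z_x-Z_{x'}$, $x\in Q$, have a common variance $v\ge2\ell/3$. The families belonging to different pairs of arms are independent. Moreover $\max_x\Sigma_{xx}\le C\min_x\Sigma_{xx}$.
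\end{lemma}

Put $Y_x=(X_x-X_{x'})/\sqrt v$ for $x\in Q$, and put $\alpha=1/40$. Call $u\in\R^n$ \emph{spread} if
\[
 \sum_{x\in A}|\langle Y_x,u\rangle|\ge\frac{\alpha^2}4|Q|\qquad\text{for every $A\subset Q$ with $|A|\ge\alpha|Q|$.}
\]

\begin{lemma}\label{lem:spread}
Let $\nu\ge C$ and $\eta=\frac{\alpha^2}{1600}\min\{1,\sqrt{\nu/n}\}$.
\begin{enumerate}
\item[(a)] For a fixed unit vector $u_0$, with probability at least $0.99$ every $u$ with $\|u-u_0\|_2\le\eta$ is spread.
\item[(b)] If $n\le c\nu$, with probability at least $0.99$ every unit vector is spread.
\end{enumerate}
\end{lemma}

Fix $\kappa\ge1$ and the signal $\beta^*$ on a block $S$. For $A\subset Q$, let $\cW_A$ be the cube of all vectors $w$ that are supported on $A$ and its mirror image and satisfy
\[
 \|w\|_\infty\le b:=\frac{ah}{4\kappa p}.
\]
We say that a convex penalty $\Omega$ \emph{prefers a cube} if there is $A\subset Q$ with $|A|\ge\alpha|Q|$ such that $\Omega(w)<\Omega(\beta)$ for all $w\in\cW_A$ and all faithful $\beta$.

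\begin{lemma}\label{lem:cube}
Suppose that $N_*:=\min\{\nu,\mu\ell h\}\ge C$ and $\sigma\le\rho$. With probability at least $0.95$, for all $\lambda$ and all convex $\Omega$ that prefer a cube, every solution of \eqref{eq:est} fails at scale $N_*$.
\end{lemma}

\begin{lemma}[Flattening the free field]\label{lem:flat}
Take any graph in $\cG(k,T)$ and any real $\ell\in[1,T]$. The box
\[
 \cK_\ell=\Big\{z\in\R^p:\ |z_x|\le8\min\{\sqrt\ell,\ \ell/\sqrt{d_x}\}\ \text{ for all }x\Big\}
\]
satisfies $\E\,\dist_\Theta(Z,\cK_\ell)\le C\sqrt{p/\ell}$.
\end{lemma}

The last lemma is a version of the usual Gaussian width argument \citep{CRPW}.

\begin{lemma}\label{lem:width}
Let $\Psi$ be a norm with dual ball $\cK=\{z:\langle z,\Delta\rangle\le\Psi(\Delta)\ \forall\Delta\}$, and let $\beta^*$ be supported in $S$. Suppose that, for some $N\ge1$, an absolute constant $C_1\ge1$ and all $\Delta$,
\[
 \Psi(\Delta)=\Psi(\Delta_S)+\Psi(\Delta_{S^c}),\qquad \Psi(\Delta_S)\le C_1\sqrt N\|\Delta\|_\Sigma,\qquad \E\,\dist_\Theta(Z,\cK)\le C_1\sqrt N .
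\]
If $n\ge CN$, then with probability at least $1-3e^{-N/2}$ every solution of \eqref{eq:est} with $\Omega=\Psi$ and $\lambda=4\sigma/\sqrt n$ satisfies $\Err(\hat\beta)\le C\sigma^2N/n$.
\end{lemma}

\subsection{Proofs of the main results}

For real $\ell_*\in[1,T]$, the even integer $\ell=2\lceil\ell_*/64\rceil$ satisfies $\ell_*/32\le\ell\le2\ell_*$. It is at most $T/16$ when $T\ge64$. We call $G_\ell$ the graph \emph{of scale $\ell_*$}. By \eqref{eq:Q}, it has $\nu\ge p/(64\ell_*)$.

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Take the graph of scale $\ell_*=\max\{1,\sqrt{p/(qT)}\}$, which lies in $[1,T]$ by \eqref{eq:range}. Then $\Nh=p/\ell_*\le qT\ell_*$. Let $\beta^*$ be the signal on a core block. Since $\mu\ge T/2$ and $h\ge q/32$, we have $N_*\ge c\Nh\ge cT_0^{2/3}$. So Lemma~\ref{lem:cube} applies when $T_0$ is large.

If $\Omega$ is $\kappa$-balanced, $w\in\cW_Q$ and $\beta$ is faithful, then
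\[
 \Omega(w)\le\kappa pb=\frac{ah}4<\frac{3ah}8\le\|\beta\|_1\le\Omega(\beta).
\]
Thus every $\kappa$-balanced penalty prefers a cube, and the lemma gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Take the graph of scale $\ell_*=(p/q)^{1/3}\in[1,T]$, so that $\Ns=p/\ell_*=q\ell_*^2$. For a tip block, $\mu>\ell$ and $h\ge q/32$, and hence $N_*\ge c\Ns$. We apply Lemma~\ref{lem:cube} with $\kappa=1$. The amplitude $a$ in \eqref{eq:rho} is the same for all the blocks $B_1,\dots,B_K$.

Write $\Omega=\Omega_X$ and define
\[
 \omega_i=\min\big\{\Omega(\tfrac a2\mathbf 1_U):\ U\subset B_i,\ |U|\ge3h/4\big\}>0 .
\]
Let $U_i$ attain this minimum. Let $I$ consist of $\lceil K/10\rceil$ indices with the smallest values of $\omega_i$. For every $X$, at least $K-|I|+1\ge0.9K$ indices $j$ satisfy
\begin{equation}\label{eq:rank}
 \omega_j\ge\max_{i\in I}\omega_i .
\end{equation}
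Averaging over $X$, we find a non-random $j$ for which \eqref{eq:rank} has probability at least $0.9$. Let $\beta^*$ be the signal on $B_j$. It remains to show that $\Omega$ prefers a cube whenever \eqref{eq:rank} holds.

Let $A$ be the set of $x\in Q$ such that $x$ and $x'$ both lie in $U_i$ for some $i\in I$. A block consists of $h/2$ mirror pairs, and $U_i$ omits at most $h/4$ of its vertices. So $|A|\ge|I|h/4\ge|Q|/40$ by \eqref{eq:K}. Again by \eqref{eq:K}, $b\le a/(4K)\le a/(4|I|)$. Every $w\in\cW_A$ therefore satisfies, coordinatewise,
\[
 |w|\le\frac12\cdot\frac1{|I|}\sum_{i\in I}\frac a2\mathbf 1_{U_i}.
\]
Monotonicity, convexity, $\Omega(0)=0$ and \eqref{eq:rank} give $\Omega(w)\le\omega_j/2$. Monotonicity also gives $\Omega(\beta)\ge\omega_j$ for every faithful $\beta$. Thus $\Omega$ prefers a cube.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $x\in\cC_j$, the Rayleigh quotient of $e_x-\mathbf 1_{\cC_j}/T$ shows that $\theta\le d_x/(1-1/T)\le2d_x$. By \eqref{eq:diag},
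\begin{equation}\label{eq:D}
 T^{-1/2}\|\Delta\|_2\le\|D^{-1/2}\Delta\|_2\le2\|\Delta\|_\Sigma .
\end{equation}
Put $\Psi=8\sqrt{N/(qT)}\,\Omega$ in case (a) and $\Psi=8\sqrt{N/q}\,\Omega$ in case (b). Then $\lambda\Omega=4\sigma\Psi/\sqrt n$. By \eqref{eq:decomp} and \eqref{eq:D}, $\Psi$ splits over $S$ and $S^c$, and $\Psi(\Delta_S)\le16\sqrt N\|\Delta\|_\Sigma$. We check the remaining hypothesis of Lemma~\ref{lem:width}.

In case (a), suppose first that $qT\ge p$. Then $N=p$ and $\E\,\dist_\Theta(Z,\cK)\le\E\|Z\|_\Theta\le\sqrt p$. Otherwise put $\ell=\sqrt{p/(qT)}\in[1,T]$, so that $N=p/\ell=qT\ell$. By \eqref{eq:sandwich}, $\Psi(\Delta)\ge8\sqrt\ell\,\|\Delta\|_1$. Hence $\cK\supset\cK_\ell$, and Lemma~\ref{lem:flat} gives $\E\,\dist_\Theta(Z,\cK)\le C\sqrt N$.

In case (b), put $\ell=(p/q)^{1/3}\in[1,T]$, so that $N=p/\ell=q\ell^2$. By \eqref{eq:sandwich}, $\Psi(\Delta)\ge8\ell\sum_x|\Delta_x|/\sqrt{d_x}$. Again $\cK\supset\cK_\ell$, and Lemma~\ref{lem:flat} gives the same bound.
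\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:it}]
The matrix $\Sigma$ is block diagonal over the groups. Restrict $\beta^*$ to $s$ fixed groups and put $\gamma=\Sigma^{1/2}\beta^*$, viewed in $\R^q$. Then $y=W\gamma+\eps$ with $W$ standard Gaussian. Under the prior $\gamma\sim N(0,\tau^2I)$, Jensen's inequality bounds the Bayes risk from below:
\[
 \E\,\mathrm{tr}\big(\sigma^{-2}W^\top W+\tau^{-2}I\big)^{-1}\ge\frac{q}{n\sigma^{-2}+\tau^{-2}} .
\]
Letting $\tau\to\infty$ gives the first claim.

For the second, apply Lemma~\ref{lem:width} to $\Psi=2\sqrt T\,\Omega$, with $S$ the union of the active groups. Cauchy--Schwarz gives $\Psi(\Delta_S)\le2\sqrt q\|\Delta\|_\Sigma$. By (F1) and $k\le sT^3$,
\[
 \E\,\dist_\Theta(Z,\cK)^2=\sum_j\E\big(\|Z_{\cC_j}\|_\Theta-2\sqrt T\big)_+^2\le2ke^{-T/2}\le Cq .\qedhere
\]
\end{proof}

\subsection{Proofs of the auxiliary results}\label{sec:aux}

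We use the variational formula
\begin{equation}\label{eq:var}
 \Var\langle w,Z\rangle=\max_{f\ne0}\frac{\langle w,f\rangle^2}{f^\top Lf+\theta\|f\|_2^2},
\end{equation}
where $f^\top Lf$ is the sum of $(f_x-f_z)^2$ over the edges $\{x,z\}$. Together with Cauchy--Schwarz it gives, on any graph,
\begin{equation}\label{eq:res}
 \Var(Z_x-Z_z)\le d_G(x,z),\qquad \Var\Big(Z_x-\frac1{|B|}\sum_{z\in B}Z_z\Big)\le\frac1{|B|}.
\end{equation}
Here $d_G$ is the graph distance and $B$ is any non-empty set of neighbours of $x$.

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
The variances agree by symmetry. Fix a pair of arms. On the first arm let $f$ equal $i/\ell$ at $w_i$ and $1$ at the tips. Give it the opposite values on the second arm, and set it to zero elsewhere. Then $f$ sums to zero on every group, $f^\top Lf=2/\ell$ and $2\ell\le\|f\|_2^2\le4\ell$. So $\theta=\lambda_g\le\ell^{-2}$, and \eqref{eq:var} gives $v\ge4/(2/\ell+4/\ell)=2\ell/3$.

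Exchanging the two arms is a graph automorphism, so it preserves the law of $Z$. It negates the differences belonging to this pair and fixes all the others. Differences from distinct pairs are therefore uncorrelated, and the Gaussian families are independent.

For the last claim, let $f$ be the distance to $o$ on one tail and zero elsewhere, and put $r=\lfloor T/4\rfloor$. Then $f^\top Lf=r$. After subtracting its mean over the group, $f$ has squared norm at least $(1-r/T)r^3/3\ge r^3/4$. Hence $\theta\le4/r^2$. The group average $\bar Z$ thus has variance $1/(\theta T)\ge cT$. It is independent of $Z_x-\bar Z$, whose variance is at most $T$ by \eqref{eq:res} and convexity. So $1/(\theta T)\le\Sigma_{xx}\le C/(\theta T)$ for all $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spread}]
Let $\phi(z)=(\alpha-|z|)_+$ and fix a unit vector $u_0$. Each $\langle Y_x,u_0\rangle$ is standard normal, so $\E\phi(\langle Y_x,u_0\rangle)\le\alpha^2/\sqrt{2\pi}<0.4\alpha^2$. The averages of $\phi(\langle Y_x,u_0\rangle)$ over the $\nu$ first arms are independent and lie in $[0,\alpha]$. By Hoeffding's inequality, $\sum_{x\in Q}\phi(\langle Y_x,u_0\rangle)\le\alpha^2|Q|/2$ except with probability $e^{-\alpha^2\nu/50}$. Since $|z|\ge\alpha-\phi(z)$, on this event
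\begin{equation}\label{eq:point}
 \sum_{x\in A}|\langle Y_x,u_0\rangle|\ge\frac{\alpha^2}2|Q|\qquad\text{whenever }|A|\ge\alpha|Q| .
\end{equation}

Let $Y$ be the matrix with columns $Y_x$. The covariance of its rows has unit diagonal and is block diagonal with blocks of size $\ell$. It therefore has norm at most $\ell$ and trace $|Q|=\nu\ell$. By (F4) and Markov's inequality, $\|Y\|_{\mathrm{op}}\le200\sqrt{|Q|}\,(1+\sqrt{n/\nu})$ with probability at least $0.995$. On this event,
\[
 \|Y^\top e\|_1\le\sqrt{|Q|}\,\|Y\|_{\mathrm{op}}\,\eta\le\frac{\alpha^2}4|Q|\qquad\text{whenever }\|e\|_2\le\eta .
\]
Together with \eqref{eq:point} this proves (a). In (b), $\eta$ is an absolute constant. Apply \eqref{eq:point} to each point of an $\eta$-net of the sphere of size at most $(3/\eta)^n$. The union bound costs $(3/\eta)^ne^{-\alpha^2\nu/50}\le0.005$ when $n\le c\nu$ and $\nu\ge C$.
\end{proof}

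\begin{proof}[Proof of Lemma~\ref{lem:cube}]
Let $u$ be spread and let $|A|\ge\alpha|Q|$. Choose $w_x=-w_{x'}=b\,\mathrm{sgn}\langle Y_x,u\rangle$ for $x\in A$. By \eqref{eq:rho}, $ah\ge\rho\sqrt{\mu h}$. With Lemma~\ref{lem:graph} and \eqref{eq:Q} this gives
\begin{equation}\label{eq:support}
 \max_{w\in\cW_A}\langle u,Xw\rangle\ge b\sqrt v\,\frac{\alpha^2}4|Q|\ge c_0\rho\sqrt{\mu\ell h}\ge c_0\rho\sqrt{N_*},
\end{equation}
where $c_0>0$ depends only on $\kappa$. Fix $c_1\le(c_0/20)^2$ small enough for Lemma~\ref{lem:spread}(b). None of the events below depends on $\Omega$, $A$ or $\lambda$.

\medskip\noindent\textbf{Case I: $n\le c_1N_*$.} We have $\E\|y\|_2^2\le2n\rho^2$. So with probability at least $0.98$, every unit vector is spread and $\|y\|_2\le20\rho\sqrt n\le c_0\rho\sqrt{N_*}$. Suppose that $\Omega$ prefers the cube $\cW_A$. By \eqref{eq:support}, the compact convex set $X\cW_A$ contains the centred ball of radius $c_0\rho\sqrt{N_*}$. Hence $y=Xw$ for some $w\in\cW_A$. Comparing $\hat\beta$ with $w$ in \eqref{eq:est} gives $\Omega(\hat\beta)\le\Omega(w)$, so $\hat\beta$ is not faithful. By \eqref{eq:unfaithful}, $\|\hat\beta-\beta^*\|_\Sigma^2\ge\rho^2/32\ge\sigma^2/32$. This proves (i) and (ii).

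\medskip\noindent\textbf{Case II: $n>c_1N_*$.} Only (i) is needed, so we may assume $\sigma>0$ and $\lambda>0$. Since $N_*\ge C$, $n$ is large. By Chebyshev's inequality, with probability at least $0.98$,
\[
 \tfrac12\sigma\sqrt n\le\|\eps\|_2\le2\sigma\sqrt n,\qquad \|X\beta^*\|_2\le2\rho\sqrt n,\qquad \langle\eps,X\beta^*\rangle\le10\sigma\rho\sqrt n .
\]
Intersect this event with that of Lemma~\ref{lem:spread}(a) for $u_0=\eps/\|\eps\|_2$, which is independent of $X$. Let $\Omega$ prefer the cube $\cW_A$, and put $\Delta=\hat\beta-\beta^*$. Suppose, for a contradiction, that $\hat\beta$ is faithful and $\|X\Delta\|_2\le\delta\sigma\sqrt{N_*}$, where $\delta\le c_0/16$ is a small constant.

The residual $r=y-X\hat\beta=\eps-X\Delta$ satisfies
\[
 \Big\|\frac r{\|\eps\|_2}-u_0\Big\|_2\le2\delta\sqrt{N_*/n}\le2\delta\min\{c_1^{-1/2},\sqrt{\nu/n}\}\le\eta
\]
for $\delta$ small enough. So $r/\|\eps\|_2$ is spread. By optimality, $X^\top r/(n\lambda)$ is a subgradient of $\Omega$ at $\hat\beta$. Every $w\in\cW_A$ has $\Omega(w)<\Omega(\hat\beta)$, and hence $\langle r,Xw\rangle\le\langle r,X\hat\beta\rangle$. Now \eqref{eq:support} and $\sigma\le\rho$ give
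\begin{align*}
 \frac{c_0}2\sigma\rho\sqrt{nN_*}&\le\langle\eps-X\Delta,\ X\beta^*+X\Delta\rangle\\
 &\le\langle\eps,X\beta^*\rangle+\|X\Delta\|_2\big(\|\eps\|_2+\|X\beta^*\|_2\big)\le10\sigma\rho\sqrt n+4\delta\sigma\rho\sqrt{nN_*}.
\end{align*}
This is impossible once $N_*>(40/c_0)^2$. In view of \eqref{eq:unfaithful}, we conclude that $\Err(\hat\beta)\ge\min\{\rho^2/32,\ \delta^2\sigma^2N_*/n\}$, which implies (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
We start with a general bound. Let $M$ be a set of vertices. Let $\xi_i$ be finitely many linear functionals with $\Var\,\xi_i(Z)\le s_i^2$, and let $u_i\ge1$. Put
\[
 \cK'=\{z:\ z_M=0,\ |\xi_i(z)|\le u_is_i\ \forall i\},\qquad \Gamma=\sum_ie^{-u_i^2/2}.
\]
We claim that
\begin{equation}\label{eq:general}
 \E\,\dist_\Theta(Z,\cK')\le\sqrt{|M|}+2\sqrt\Gamma .
\end{equation}
Let $Z'$ be the $\Theta$-orthogonal projection of $Z$ on the subspace $\{z_M=0\}$. Then $\E\|Z-Z'\|_\Theta^2=|M|$, the vector $Z'$ is standard Gaussian in that subspace, and $\Var\,\xi_i(Z')\le s_i^2$. By (F2),
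\[
 \P(Z'\in\cK')\ge\prod_i(1-e^{-u_i^2/2})\ge e^{-2\Gamma}.
\]
By (F1) applied to $-\dist_\Theta(\cdot,\cK')$, the same probability is at most $\exp(-\frac12(\E\,\dist_\Theta(Z',\cK'))^2)$. This proves \eqref{eq:general}.

It now suffices to choose $M$ and the functionals so that $\cK'\subset\cK_\ell$ and $|M|+\Gamma\le Cp/\ell$. We treat three ranges of degrees. All the variance bounds come from \eqref{eq:res}.

\medskip\noindent\textbf{Degrees $d_x\le\ell$.} Let $r_j=4^{-j}\ell$ for $0\le j\le J$, where $J$ is the first index with $r_J\le1$. Let $V_j$ be a maximal set of vertices at mutual graph distance at least $r_j$. The open balls of radius $r_j/2$ around its points are disjoint. Each contains at least $r_j/2$ vertices, since the components are connected and have size $T\ge\ell$. Hence $|V_j|\le2\cdot4^jp/\ell$. Also $V_J$ contains every vertex.

Put $V_0$ into $M$. For $1\le j\le J$ and $x\in V_j$, choose $\pi_j(x)\in V_{j-1}$ within distance $r_{j-1}$ of $x$. Use the functional $z_x-z_{\pi_j(x)}$ with $s_i=\sqrt{r_{j-1}}$ and $u_i=2\sqrt j$. These functionals contribute at most $(2p/\ell)\sum_{j\ge1}(4e^{-2})^j\le Cp/\ell$ to $\Gamma$. Following the maps $\pi_j$ from any vertex $x$ down to $V_0$, we get for $z\in\cK'$
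\[
 |z_x|\le\sum_{j\ge1}2\sqrt j\,2^{-(j-1)}\sqrt\ell\le8\sqrt\ell .
\]
This is the required bound when $d_x\le\ell$.

\medskip\noindent\textbf{Degrees $\ell<d_x\le\ell^{3/2}$.} Among these vertices choose a maximal set $M_1$ with pairwise disjoint neighbourhoods, and put it into $M$. Then $|M_1|\le p/\ell$. Each $x$ in this range has some $\pi(x)\in M_1$ within distance $2$. Use the functional $z_x-z_{\pi(x)}$ with $s_i=\sqrt2$ and $u_i=\ell^{1/4}$. The contribution to $\Gamma$ is at most $pe^{-\sqrt\ell/2}\le Cp/\ell$. For $z\in\cK'$ we get $|z_x|\le\sqrt2\,\ell^{1/4}\le\sqrt2\,\ell/\sqrt{d_x}$.

\medskip\noindent\textbf{Degrees $d_x>\ell^{3/2}$.} Select each vertex of the graph independently with probability $1/\ell$. By Chernoff's bound, a vertex $x$ in this range has fewer than $d_x/(2\ell)$ selected neighbours with probability at most $e^{-\sqrt\ell/8}\le C/\ell$. Let $M_2$ consist of the selected vertices and these exceptional ones. Fix an outcome with $|M_2|\le Cp/\ell$, and put $M_2$ into $M$.

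For $x\notin M_2$ in this range, use the functional $z_x$ minus the average of $z$ over the selected neighbours of $x$, with $s_i=\sqrt{2\ell/d_x}$ and $u_i=\sqrt\ell$. The contribution to $\Gamma$ is at most $pe^{-\ell/2}\le Cp/\ell$. For $z\in\cK'$ we get $|z_x|\le\sqrt2\,\ell/\sqrt{d_x}$. This covers all vertices.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Write $\zeta(z)=\dist_\Theta(z,\cK)$. The norms $\|\cdot\|_\Theta$ and $\|\cdot\|_\Sigma$ are dual, so
\begin{equation}\label{eq:split}
 \langle z,\Delta\rangle\le\zeta(z)\|\Delta\|_\Sigma+\Psi(\Delta)\qquad\text{for all }z,\Delta .
\end{equation}
Consider the cone $\mathcal D=\{\Delta:\Psi(\Delta)\le6C_1\sqrt N\|\Delta\|_\Sigma\}$. By \eqref{eq:split}, the expected maximum of $\langle Z,\Delta\rangle$ over $\Delta\in\mathcal D$ with $\|\Delta\|_\Sigma=1$ is at most $7C_1\sqrt N$. So by (F3), for $n\ge CN$, with probability at least $1-e^{-N/2}$,
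\begin{equation}\label{eq:escape}
 \|X\Delta\|_2\ge\tfrac12\sqrt n\,\|\Delta\|_\Sigma\qquad\text{for all }\Delta\in\mathcal D .
\end{equation}

Put $\Delta=\hat\beta-\beta^*$. Since $\Psi$ splits over $S$ and $S^c$, we have $\Psi(\beta^*)-\Psi(\hat\beta)\le2\Psi(\Delta_S)-\Psi(\Delta)$. If $\sigma=0$, the left side is non-negative and $X\Delta=0$. Then $\Delta\in\mathcal D$, and \eqref{eq:escape} forces $\Delta=0$.

If $\sigma>0$, the vector $Z=X^\top\eps/\|\eps\|_2$ has law $N(0,\Sigma)$. By (F1), $\zeta(Z)\le2C_1\sqrt N$ and $\|\eps\|_2\le2\sigma\sqrt n$ with probability at least $1-2e^{-N/2}$. Comparing $\hat\beta$ with $\beta^*$ in \eqref{eq:est} and using \eqref{eq:split}, we obtain
\begin{align*}
 \frac1{2n}\|X\Delta\|_2^2&\le\frac{2\sigma}{\sqrt n}\Big(2C_1\sqrt N\|\Delta\|_\Sigma+\Psi(\Delta)\Big)+\frac{4\sigma}{\sqrt n}\Big(2\Psi(\Delta_S)-\Psi(\Delta)\Big)\\
 &\le\frac{2\sigma}{\sqrt n}\Big(6C_1\sqrt N\|\Delta\|_\Sigma-\Psi(\Delta)\Big).
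\end{align*}
The left side is non-negative, so $\Delta\in\mathcal D$. Substituting \eqref{eq:escape} gives $\|X\Delta\|_2\le48C_1\sigma\sqrt N$, and then $\|\Delta\|_\Sigma\le96C_1\sigma\sqrt{N/n}$.
\end{proof}

\section{Conclusion}
Under GFF designs on simple graphs, the heat flow estimator has worst-case sample complexity $\min\{p,\sqrt{pqT}\}$, and no choice of diffusion time changes this order. Degree weights lower it to $p^{2/3}q^{1/3}$, which is optimal among sign-invariant convex penalties. To go further, a convex penalty chosen without the responses must use the relative signs of the coefficients.

These are worst-case statements. The hard signals are contrasts between strongly correlated variables, and the hard networks have bottlenecks. On the boundedly many dense clusters for which \eqref{eq:GM} was derived, group-sparse signals have $q\asymp p$ and all three orders coincide. We have not treated the range $p>qT^3$ of very many small groups. Nor do our lower bounds cover general non-convex penalties, or arbitrary weights learned from the responses.

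\begin{thebibliography}{99}\small

\bibitem[Bellec(2018)]{Bellec}
Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

\bibitem[Brightwell and Winkler(1990)]{BW}
Brightwell, G. and Winkler, P. (1990). Maximum hitting time for random walks on graphs. \emph{Random Structures \& Algorithms}, 1:263--276.

\bibitem[Celentano and Montanari(2019)]{CM}
Celentano, M. and Montanari, A. (2019). Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603.

\bibitem[Chandrasekaran et~al.(2012)]{CRPW}
Chandrasekaran, V., Recht, B., Parrilo, P. A. and Willsky, A. S. (2012). The convex geometry of linear inverse problems. \emph{Foundations of Computational Mathematics}, 12:805--849.

\bibitem[Ghosh and Mukherjee(2022)]{GM22}
Ghosh, S. and Mukherjee, S. S. (2022). Learning with latent group sparsity via heat flow dynamics on networks. arXiv:2201.08326.

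\bibitem[Ghosh and Mukherjee(2025)]{GM25}
Ghosh, S. and Mukherjee, S. S. (2025). Learning under latent group sparsity via diffusion on networks. arXiv:2507.15097.

\bibitem[Gordon(1985)]{Gordon85}
Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel Journal of Mathematics}, 50:265--289.

\bibitem[Gordon(1988)]{Gordon88}
Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317, 84--106.

\bibitem[Jenatton et~al.(2011)]{JAB}
Jenatton, R., Audibert, J.-Y. and Bach, F. (2011). Structured variable selection with sparsity-inducing norms. \emph{Journal of Machine Learning Research}, 12:2777--2824.

\bibitem[Kelner et~al.(2021)]{KKMR21}
Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

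\bibitem[Kelner et~al.(2024)]{KKMR24}
Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

\bibitem[Ledoux(1996)]{Ledoux}
Ledoux, M. (1996). Isoperimetry and Gaussian analysis. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Mathematics 1648, 165--294.

\bibitem[Lounici et~al.(2011)]{Lounici}
Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. \emph{Annals of Statistics}, 39:2164--2204.

\bibitem[Lyons and Oveis~Gharan(2018)]{LO}
Lyons, R. and Oveis Gharan, S. (2018). Sharp bounds on random walk eigenvalues via spectral embedding. \emph{International Mathematics Research Notices}, 2018:7555--7605.

\bibitem[\v{S}id\'ak(1967)]{Sidak}
\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association}, 62:626--633.

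\bibitem[Simon and Tibshirani(2012)]{ST}
Simon, N. and Tibshirani, R. (2012). Standardization and the group lasso penalty. \emph{Statistica Sinica}, 22:983--1001.

\bibitem[Yuan and Lin(2006)]{YL}
Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. \emph{Journal of the Royal Statistical Society, Series B}, 68:49--67.

\bibitem[Zhang et~al.(2015)]{ZWJ}
Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2015). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. arXiv:1503.03188.

\end{thebibliography}

\end{document}
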